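# Exact Rank Tests in Factorial Designs: Hypotheses about Nonparametric Treatment Effects in Arbitrarily Many Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brunner, Konietschke, Pauly and Puri showed that a rank-based ANOVA-type test for linear hypotheses about relative effects has asymptotic level $\alpha$ when the number of groups is fixed and the sample sizes grow at the same rate. Here a randomized modification is constructed whose rejection probability *equals* $\alpha$ throughout the hypothesis, in finite samples and for any number of groups. Ties and heteroscedasticity are allowed. If the covariance matrix of the tested contrasts is bounded away from singularity, the two tests disagree with probability $O(n^{-1/2})$, where $n$ is the smallest sample size. This bound is uniform over the hypothesis, the alternatives, the number of groups and the hypothesis matrix, and no exact test achieves a smaller order. Under a trace condition alone, it holds on the hypothesis up to a logarithmic factor. Dimension-free bounds for the level and power of the original test follow.

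## 1 Introduction

In factorial experiments with ordinal, skewed or heteroscedastic responses, treatments are conveniently described by the relative effects $p_i=\int G\,dF_i$. Here $G$ is the unweighted mean of the distribution functions $F_1,\dots,F_d$ of the groups. Linear hypotheses $H_0^p:T\boldsymbol p=0$ about these effects extend the nonparametric Behrens–Fisher problem (Brunner and Munzel, 2000) to general layouts.

Brunner et al. (2017, Theorems 4.1 and 4.2) compare an ANOVA-type statistic with a weighted $\chi^2$-distribution whose weights are estimated. They prove that the resulting test $\hat\varphi_N$ satisfies $E\hat\varphi_N\to\alpha$ under $H_0^p$ and is consistent. In these statements $d$ and the distributions are fixed, the ratios of the sample sizes are bounded, and the limit must be non-degenerate.

Finite-sample guarantees are available for narrower problems. Studentized permutation tests (Neubert and Brunner, 2007; Chung and Romano, 2016) and the quasi-randomization tests of Dobler et al. (2026) keep their level under exchangeability assumptions, but only asymptotically on the rest of the hypothesis. Schlag (2015) presents two-sample tests of level at most $\alpha$ that need no such assumption. For a bounded scalar mean, Romano and Wolf (2000) and Martinez-Taboada and Ramdas (2026) combine conservative finite-sample validity with asymptotic efficiency.

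Our method is closest to the work starting with Hoeffding (1977), who represented the symmetric unbiased estimators of zero under moment constraints as leave-one-out sums and related them to similar tests. Leave-one-out constructions have recently been developed for a scalar mean by Zhu and Duchi (2026) and in the preprint *Leave-One-Out Testing by Betting*, which obtains tests of exact size.

For many groups, Wang and Akritas (2004) derived limit distributions of rank statistics under hypotheses about the distribution functions. Dimension-free Gaussian approximations for norms of sums, with a known covariance, are studied by Naumov et al. (2026).

We replace the limit statement by an identity. We construct a rank test $\varphi_N^*$ with
$$E\varphi_N^*=\alpha\quad\text{for all } F_1,\dots,F_d \text{ satisfying } H_0^p .$$
Under a non-singularity condition we also prove $E|\varphi_N^*-\hat\varphi_N|\le Cn^{-1/2}$, with no relation between $d$ and $n$, and show that this order is optimal. To our knowledge neither statement was previously available for general factorial designs.

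The idea is to insert a solution of Stein's (1972) equation into a multi-sample version of Hoeffding's representation. The result has expectation exactly $\alpha$. The main work is to keep it in $[0,1]$ and close to $\hat\varphi_N$ with constants that do not depend on the dimension. We borrow the semigroup solution of Barbour (1990) and Götze (1991) and the approach to concentration inequalities of Ho and Chen (1978).

Section 2 fixes the model, and Section 3 states the finite-sample tools. The test and the main theorems are in Section 4, and Section 5 verifies their conditions in specific designs. A discussion follows in Section 6. The proofs make up the Appendix.

## 2 Notations and Statistical Model

Let $X_{ik}\sim F_i$, $i=1,\dots,d$, $k=1,\dots,n_i$, be independent. Put $N=\sum n_i$ and $m_i=n_i-1$, and assume $n=\min n_i\ge3$. Let $\iota(u)$ be $0,\frac12,1$ for $u<0$, $u=0$, $u>0$. We use the normalized distribution functions $F_i(u)=E\,\iota(u-X_{i1})$ and their empirical versions $\hat F_i$. With $\hat w_{\ell i}=\int\hat F_\ell\,d\hat F_i$ and unit vectors $e_i$, the unbiased rank estimator of $\boldsymbol p=(p_1,\dots,p_d)'$ is
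$$\hat{\boldsymbol p}=\tfrac12\mathbf 1_d+\frac1d\sum_{\ell<i}(e_i-e_\ell)\big(\hat w_{\ell i}-\tfrac12\big).\tag{2.1}$$
The hypothesis matrix $T$ is an orthogonal projection of rank $r\ge1$ with $T\mathbf 1_d=0$. We identify its range with $\mathbb R^r$.

The symbols $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_{HS}$ and $\|\cdot\|_p$ denote the Euclidean, operator, Hilbert–Schmidt and $L^p$ norms. The level $\alpha\in(0,1)$ is fixed, and $\alpha_0=\min(\alpha,1-\alpha)$. **Unless stated otherwise, constants $C$ and constants in $O(\cdot)$ depend only on $\alpha$.**

Let $D_i$ be the $d\times d$ matrix with rows $(e_i-e_\ell)'/\sqrt d$, $\ell=1,\dots,d$, and let $\tau_i=\|D_iT\|_{HS}$. Then
$$\sum_i|D_iu|^2\le2|u|^2,\qquad \tau_i^2\le2,\qquad \sum_i\tau_i^2\le2r.\tag{2.2}$$
Let $\hat\Omega_i$ be the sample covariance matrix, with divisor $m_i$, of the vectors
$$f_{ik}=d^{-1/2}\big(\hat F_\ell(X_{ik})\,\mathbb I\{\ell\ne i\}\big)_{\ell=1}^d,\qquad k=1,\dots,n_i.$$
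Let $\Omega_i$ be the covariance matrix of the same vector with $F_\ell$ in place of $\hat F_\ell$. Collecting the covariance formulas of Brunner et al. (2017, Section 3) by samples gives
$$V=N\sum_i D_i'\Omega_iD_i/n_i,\qquad \hat V_N=N\sum_i D_i'\hat\Omega_iD_i/n_i.$$
We use the rescaled quantities
$$x=\sqrt{n/r}\,T\hat{\boldsymbol p},\qquad \mu=\sqrt{n/r}\,T\boldsymbol p,\qquad S=\tfrac nN T\hat V_NT,\qquad S_F=\tfrac nN TVT .$$
Since $\operatorname{tr}\hat\Omega_i\le\frac12$, the matrix $S$ belongs to $\mathcal S=\{S:0\le S\le2I_r\}$.

For arbitrary $x\in\mathbb R^r$ and $S\in\mathcal S$, let $Z\sim N(0,S/r)$ and define
$$q=q(x,S)=\sqrt r\,|x|^2-\frac{\operatorname{tr}S}{\sqrt r},\qquad t=q-c(S),\qquad v=x'Sx,$$
where $c(S)$ is the $(1-\alpha)$-quantile of $q(Z,S)$. The ANOVA-type statistic equals $r|x|^2/\operatorname{tr}S$, and the test of Brunner et al. is
$$\hat\varphi_N=\mathbb I\{t>0\}.$$
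We use this formula also when $S=0$.

By Chebyshev's inequality there is $R=R(\alpha)$ with $|c(S)|+2\le R$ on $\mathcal S$. Thus $|t|\le2$ implies $|q|\le R$, and $|q(x,S)|\le R$ implies $|x|\le R$.

## 3 Finite-Sample Results

An index vector $J=(J_1,\dots,J_d)$ selects one observation from each group. Let $y^J$ be the vector $x$ computed from the $d$ selected observations alone. Let $x^J$ and $S^J\in\mathcal S$ be computed from the remaining observations. The scaling factor $n$ is kept unchanged in both cases. Put $q^J=q(x^J,S^J)$, and write $E_J$ for the average over all $J$ with the data held fixed.

For any function $g:\mathbb R^r\times\mathcal S\to\mathbb R^r$, define the rank statistic
$$U[g]=E_J\big[(y^J)'g(x^J,S^J)\big].$$
For each fixed $J$, the vector $y^J$ has mean $\mu$ and is independent of $(x^J,S^J)$. Hence
$$E\,U[g]=\mu'E\,g(x^J,S^J),\quad\text{which vanishes under }H_0^p.\tag{3.1}$$

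To evaluate $U[g]$, write $y^J=x+\sqrt{n/r}\,z$ and $x^J=x+\tilde z/\sqrt{nr}$.

**Lemma 3.1 (Deletion).** *For every data set, $u\in\mathbb R^r$ and $p\ge2$, the following hold, with $L^p$ norms taken under $E_J$.*

*(a) $E_Jz=E_J\tilde z=0$ and $E_Jz\tilde z'=-S+S_0$, where $S_0\ge0$ and $\operatorname{tr}S_0\le C/n$.*

*(b) $\|u'z\|_p+\|u'\tilde z\|_p\le C_p|u|$, $\ \|z\|_p+\|\tilde z\|_p\le C_p\sqrt r$, and $\|S^J-S\|\le C/n$.*

*(c) There are remainders with $\|R_1\|_p\le C_p/n$, $\|R_2\|_p\le C_p$ and $|E_JR_2|\le C/n$ such that*
$$q^J=q+\frac{2x'\tilde z}{\sqrt n}+R_1,\qquad \sqrt r\,(y^J)'x^J=q+\sqrt n\,x'z+\frac{x'\tilde z}{\sqrt n}+R_2 .$$
*This remains true if the same fixed vector is subtracted from $x$, $x^J$ and $y^J$.*

To obtain dimension-free bounds we treat $q$ as a separate variable. For a function $f(q,x,S)$, let $\partial$ be the derivative in $(q,x)$, and let $\nabla$ be the derivative of $x\mapsto f(q(x,S),x,S)$. Put
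$$\omega=(1+|q|+|x|^2)^{1/2},\qquad K_\delta(t)=\frac{\delta^2}{\delta^2+t^2}.$$
We write $f\in\mathcal C_j(M,\delta)$ if $f$ is $C^1$ in $(q,x)$, is $C^2$ on each closed half-space bounded by $\{t=0\}$, and satisfies
$$|f|\le M\omega^{-j},\qquad\|\partial f\|\le M\omega^{-j-1},\qquad \|\partial^2f\|\le M\omega^{-j-2}\Big(1+\frac{K_\delta(t)}{\delta\omega^2}\Big),$$
$$|f(q,x,S)-f(q,x,\tilde S)|\le M\omega^{-j}\|S-\tilde S\|.$$

A *field of size* $(M,\delta)$ is a function $g=\sqrt r\,a\,x+b$, with scalar $a\in\mathcal C_2(M,\delta)$ and $\mathbb R^r$-valued $b\in\mathcal C_1(M,\delta)$, evaluated at $q=q(x,S)$. The Stein operator of $N(0,S/r)$ is
$$Lg=x'g-r^{-1}\operatorname{tr}(S\nabla g).$$
Direct differentiation gives $L(\sqrt r\,a\,x)=L_0a$, where
$$L_0a=qa-2v\,\partial_qa-r^{-1/2}x'S\,\partial_xa .$$

**Theorem 3.2 (Stein Identity for Ranks).** *Let $g$ have size $(M,\delta)$ with $n^{-1/2}\le\delta\le1$. Then, for every data set,*
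$$|U[g]-Lg(x,S)|\le\frac{CM}{\sqrt n}\Big(1+\frac{K_\delta(t)}\delta\Big).$$

**Lemma 3.3 (Smooth Functions).** *Let $\Psi(q,x,S)$ be real-valued, $C^4$ in $(q,x)$, and constant on each of the sets $\{q\ge R\}$ and $\{q\le-R\}$. Suppose that for $|x|\le2R$ its derivatives of orders $1$ to $4$ are bounded by $M$, and those of orders $0$ to $2$ are $M$-Lipschitz in $S$. Then*
$$\bar\Psi(S)=E\,\Psi(q(Z,S),Z,S)$$
*is $CM$-Lipschitz. Moreover, there is a field $g_\Psi$, of size $(CM,\delta)$ for every $\delta$, with $Lg_\Psi=\Psi-\bar\Psi$.*

**Lemma 3.4 (Critical Value).** *There is $\nu=\nu(\alpha)>0$ such that the following hold for $S,\tilde S\in\mathcal S$ and $\sigma=\|S\|_{HS}/\sqrt r$.*

*(a) The $(1-\alpha)$-quantile of $|Z|^2$ is at least $\nu\operatorname{tr}S/r$.*

*(b) $P\big(q(Z,S)\ge c(S)-\nu\sigma,\ Z'SZ\le u\big)\le C\exp\{-\nu^2\sigma^2/(8u)\}$ for all $u>0$.*

*(c) $|c(S)-c(\tilde S)|\le C\|S-\tilde S\|$.*

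**Lemma 3.5 (Sampling Moments).** *For all $F_1,\dots,F_d$:*

*(a) $\|u'(x-\mu)\|_4\le C|u|/\sqrt r$ and $E\,q(x-\mu,S)^2\le C$. The same bounds hold for $(x^J,S^J)$.*

*(b) $E\|\hat\Omega_i-\Omega_i\|^2\le C/n$ and $E\|S-S_F\|_{HS}^2\le Cr/n$.*

## 4 Test Statistics

By (3.1) and Theorem 3.2, we want a field with $Lg\approx\mathbb I\{t>0\}-\alpha$. Merely smoothing the indicator would lose the rate $n^{-1/2}$. We therefore remove the jump explicitly, in the manner of a parametrix, and apply Lemma 3.3 to the remainder.

Fix smooth functions $\chi_0,\Theta:\mathbb R\to[0,1]$ such that

- $\chi_0=1$ on $[-1,1]$ and $\chi_0=0$ outside $(-2,2)$;
- $\Theta=0$ on $(-\infty,-1]$, $\Theta=\frac12$ on $[-\frac12,\frac12]$, and $\Theta=1$ on $[1,\infty)$.

For a tuning constant $\eta\in(0,1]$, put
$$\chi=\chi_0(t)\{1-\chi_0(v/\eta)\},\qquad\zeta=\chi_0\big(|x|^2/(2R^2)\big),$$
$$a_1=-\frac{\chi}{2v},\qquad a_{j+1}=\frac{L_0a_j}{2(j+1)v}\quad(j=1,\dots,4),$$
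where all $a_j$ are zero for $v\le\eta$. With $s_\delta(t)=\frac12(t+\sqrt{t^2+\delta^2})$, define
$$\Psi=(1-\chi)\Theta(t/\eta)-t_+^5L_0a_5,\qquad g=g_\Psi+\sqrt r\,\zeta\Big(a_1s_\delta(t)+\sum_{j=2}^5a_jt_+^j\Big)x,$$
$$\gamma(S)=\frac{\alpha_0}{\alpha_0+\varepsilon+|\bar\Psi(S)-\alpha|}.$$

The remaining constants are $\delta=4M/\sqrt n$ and $\varepsilon=2M\delta$. Here $M$ is a constant multiple of a fixed power of $1/\eta$, specified in Step 2 of the proof of Theorem 4.1. Thus
$$\varepsilon=C_1\eta^{-k_0}n^{-1/2}$$
with $C_1=C_1(\alpha)$ and an absolute exponent $k_0$. The test rejects with probability
$$\varphi_N^*=\alpha+U[\gamma g]\quad\text{if }\varepsilon\le1,\qquad\varphi_N^*=\alpha\quad\text{otherwise}.$$

Finally, let
$$\mathcal B=\{|t|\le\eta,\ v\le2\eta\},\qquad\beta(S)=P\big(|q(Z,S)-c(S)|\le2\eta,\ Z'SZ\le4\eta\big).$$
Both refer to points near the critical boundary at which $S$ is almost degenerate in the radial direction.

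**Theorem 4.1 (Exactness).** *For every design, every $T$ and every $\eta\in(0,1]$, the rank statistic $\varphi_N^*$ takes values in $[0,1]$, and:*

*(a) $E\varphi_N^*=\alpha$ for all $F_1,\dots,F_d$ satisfying $H_0^p$.*

*(b) For every data set, $|\varphi_N^*-\hat\varphi_N|\le C\{\varepsilon+\beta(S)\}+K_\delta(t)+\mathbb I_{\mathcal B}$.*

Since $\hat\varphi_N\in\{0,1\}$, the quantity $E|\varphi_N^*-\hat\varphi_N|$ is the probability that the two tests decide differently. It also bounds the difference of their powers.

**Theorem 4.2 (Properties of the Tests).** *For every $\kappa>0$ there are $\eta_0>0$ and $C$, depending only on $\alpha$ and $\kappa$, such that the following hold for all designs and all $T$.*

*(a) If $S_F\ge\kappa I_r$ and $\eta\le\eta_0$, then $E|\varphi_N^*-\hat\varphi_N|\le C\varepsilon$, whether or not $H_0^p$ is true. In particular, $\eta=\eta_0$ gives*
$$E|\varphi_N^*-\hat\varphi_N|\le Cn^{-1/2}.$$

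*(b) If $\operatorname{tr}S_F\ge\kappa r$ and $\eta=(\log n)^{-2}$, then under $H_0^p$*
$$E|\varphi_N^*-\hat\varphi_N|\le C(\log n)^{2k_0}n^{-1/2}.$$

*(c) Let $\theta=n|T\boldsymbol p|^2/\sqrt r>0$. Then $1-E\hat\varphi_N\le C/\theta$. If $S_F$ and $\eta$ are as in (a) or (b), then also $1-E\varphi_N^*\le C(\varepsilon+1/\theta)$.*

The value of $\kappa$ is irrelevant for exactness. The choice $\eta=(\log n)^{-2}$ does not require knowledge of $\kappa$ and costs only a logarithmic factor in (a). Combining the two theorems gives a statement about the original test alone.

**Corollary 4.3 (Level of the ANOVA-Type Test).** *Under $H_0^p$, with $C=C(\alpha,\kappa)$,*
$$|E\hat\varphi_N-\alpha|\le\begin{cases}Cn^{-1/2}&\text{if }S_F\ge\kappa I_r,\\ C(\log n)^{2k_0}n^{-1/2}&\text{if }\operatorname{tr}S_F\ge\kappa r.\end{cases}$$

The order in Theorem 4.2(a) cannot be improved, even for two samples.

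**Theorem 4.4 (Optimality).** *Let $d=2$ and $n_1=n_2=n$. Let $\varphi$ be any test with $E\varphi=\alpha$ throughout $H_0^p$. If $F_1=F_2$ is the Bernoulli$(\frac12)$ distribution, for which $S_F=1/16$, then*
$$E|\varphi-\hat\varphi_N|\ge n^{-1/2}/C\quad\text{for all }n\ge C.$$

Randomization is unavoidable too. A common point mass satisfies $H_0^p$, so every exact test equals $\alpha$ on completely tied data.

By the last sentence of Lemma 3.1, Theorem 4.1 applies equally to the hypothesis $T\boldsymbol p=T\boldsymbol p_0$ after $\sqrt{n/r}\,T\boldsymbol p_0$ is subtracted from $x$, $x^J$ and $y^J$. Inverting these tests gives randomized confidence regions for $T\boldsymbol p$ with coverage exactly $1-\alpha$ for all distributions.

## 5 Specific Designs

*Fixed designs.* In the framework of Brunner et al. (2017), $d$ and the $F_i$ are fixed and $N/n_i\le N_0$. Then $S_F\ge N_0^{-1}\sum_iTD_i'\Omega_iD_iT$. Their assumption $\operatorname{tr}(TV)\ne0$ therefore implies $\operatorname{tr}S_F\ge\kappa r$ for some fixed $\kappa>0$. Hence Corollary 4.3 and Theorem 4.2(c) contain their level and consistency results for $\hat\varphi_N$. By Theorem 4.2(b), the power difference between $\varphi_N^*$ and $\hat\varphi_N$ also tends to zero under contiguous alternatives.

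*Two samples.* Here $\hat\varphi_N$ is the Brunner–Munzel test with normal critical values. With $\sigma_1^2=\operatorname{Var}F_2(X_{11})$ and $\sigma_2^2=\operatorname{Var}F_1(X_{21})$,
$$S_F=\frac n2\Big(\frac{\sigma_1^2}{n_1}+\frac{\sigma_2^2}{n_2}\Big)\ge\tfrac12\min(\sigma_1^2,\sigma_2^2).$$
No condition on $n_1/n_2$ is needed.

*Many groups.* Suppose that the distributions share a component, $F_i=\pi F_0+(1-\pi)\tilde F_i$, where $\pi>0$ and $\sigma_0^2=\operatorname{Var}F_0(X_0)>0$ for $X_0\sim F_0$. Then
$$S_F\ge\pi^3\sigma_0^2\,\frac{n}{\max_in_i}\,I_r\tag{5.1}$$
for every $d$ and $T$. This covers normal distributions with bounded means and with variances bounded away from $0$ and $\infty$. It also covers ordinal data in which two given categories have probabilities bounded below in all groups. If $\max_i n_i/n$ is bounded, Theorem 4.2(a) thus applies with a single constant to all main effects, interactions and nested effects, whatever the numbers of factors and levels.

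## 6 Discussion

The hypothesis $H_0^p$ admits a test of exact size without exchangeability. Under the conditions of Theorem 4.2(a), exactness changes the decision of the ANOVA-type test with probability $O(n^{-1/2})$, and the number of groups plays no role.

The construction is theoretical. Its constants have not been evaluated and are large, so in small samples $\varphi_N^*$ is the trivial test. Direct computation of $U[\gamma g]$ involves $\prod_i n_i$ terms. Corollary 4.3 is unaffected by the computational issue, since it concerns the existing test. We do not know whether the logarithm in Theorem 4.2(b) is needed. We make no claim about the Box-type and $F$-approximations of Brunner et al., or about repeated measures.

## References

Barbour, A. D. (1990). Stein's method for diffusion approximations. *Probab. Theory Related Fields* **84**, 297–322.

Brunner, E., Konietschke, F., Pauly, M., and Puri, M. L. (2017). Rank-based procedures in factorial designs: hypotheses about non-parametric treatment effects. *J. R. Stat. Soc. B* **79**, 1463–1485. Numbering refers to arXiv:1606.03973.

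Brunner, E., and Munzel, U. (2000). The nonparametric Behrens–Fisher problem: asymptotic theory and a small-sample approximation. *Biom. J.* **42**, 17–25.

Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Ann. Probab.* **1**, 19–42.

Carbery, A., and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* **8**, 233–248.

Chung, E., and Romano, J. P. (2016). Asymptotically valid and exact permutation tests based on two-sample U-statistics. *J. Statist. Plann. Inference* **168**, 97–105.

Dobler, D., Kuhn, J.-T., Amro, L., and Sattler, P. (2026). Quasi-randomization inference for multivariate Mann–Whitney effects: potential finite-sample validity and random missingness. arXiv:2609.07435.

Götze, F. (1991). On the rate of convergence in the multivariate CLT. *Ann. Probab.* **19**, 724–739.

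Ho, S.-T., and Chen, L. H. Y. (1978). An $L_p$ bound for the remainder in a combinatorial central limit theorem. *Ann. Probab.* **6**, 231–249.

Hoeffding, W. (1977). Some incomplete and boundedly complete families of distributions. *Ann. Statist.* **5**, 278–291.

*Leave-One-Out Testing by Betting*. Preprint, arXiv:2612.40567.

Martinez-Taboada, D., and Ramdas, A. (2026). Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.

Naumov, A., Samsonov, S., Spokoiny, V., and Ulyanov, V. (2026). Effective-dimension bounds in the central limit theorem for Euclidean balls. arXiv:2610.12722.

Neubert, K., and Brunner, E. (2007). A studentized permutation test for the non-parametric Behrens–Fisher problem. *Comput. Statist. Data Anal.* **51**, 5192–5204.

Romano, J. P., and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.* **28**, 756–778.

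Schlag, K. H. (2015). Who gives direction to statistical testing? Best practice meets mathematically correct tests. Working Paper 1512, Department of Economics, University of Vienna.

Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proc. Sixth Berkeley Symp.* **2**, 583–602.

Wang, H., and Akritas, M. G. (2004). Rank tests for ANOVA with large number of factor levels. *J. Nonparametr. Stat.* **16**, 563–589.

Yamazato, M. (1978). Unimodality of infinitely divisible distribution functions of class L. *Ann. Probab.* **6**, 523–531.

Zhu, Y., and Duchi, J. C. (2026). Finite-sample nonparametric mean tests: leave-one-out duality and asymptotic optimality. arXiv:2609.05360.

## 7 Appendix

We use Burkholder's (1973) inequality in the form
$$\Big\|\sum_iY_i\Big\|_p^2\le C_p\sum_i\|Y_i\|_p^2,\qquad p\ge2,\tag{7.1}$$
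for martingale differences $Y_i$. In particular, suppose a function of independent variables changes by at most $c_i$ when its $i$th argument changes. Then its $L^p$ distance from its mean is at most $C_p(\sum c_i^2)^{1/2}$.

### Proof of Lemma 3.1

*Step 1: Decomposition.* Under $E_J$, the $J_i$ are independent and uniform. Put $A_i=D_i'(f_{iJ_i}-\bar f_{i\cdot})$ and, for $\ell<i$,
$$B_{\ell i}=\frac{e_i-e_\ell}{d}\Big[\iota(X_{iJ_i}-X_{\ell J_\ell})-\hat F_\ell(X_{iJ_i})+\hat F_i(X_{\ell J_\ell})-\hat w_{i\ell}\Big].$$
The bracket is bounded by $2$ and averages to zero over either index. Thus (2.1) gives
$$z=T\Big(\sum_iA_i+\sum_{\ell<i}B_{\ell i}\Big),\qquad \tilde z=nT\Big(-\sum_i\frac{A_i}{m_i}+\sum_{\ell<i}\frac{B_{\ell i}}{m_im_\ell}\Big).\tag{7.2}$$
The summands are centered and uncorrelated. Moreover, $E_JA_iA_i'=(m_i/n_i)D_i'\hat\Omega_iD_i$ and $\sum E_J|B_{\ell i}|^2\le4$. This proves (a).

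*Step 2: Moments.* Write $z=T(\psi+\varrho)$, where $\psi_i=(A_i)_i$ and $\varrho$ collects the other terms in (7.2). The variable $\psi_i$ is a bounded centered function of $J_i$. Given $J_i$, the coordinate $\varrho_i$ is a sum of $d-1$ independent centered terms of size $O(1/d)$. Hence $\|\varrho_i\|_p\le C_p/\sqrt d$ and $\|\varrho\|_p\le C_p$. There is a decomposition $\tilde z=T(\tilde\psi+\tilde\varrho)$ with the same properties. The bounds for $u'z$ and $u'\tilde z$ now follow from (7.1). Summing over an orthonormal basis bounds $z$, $\tilde z$, $T\psi$ and $T\tilde\psi$ by $C_p\sqrt r$ in $L^p$.

The $i$th martingale difference of $\psi'T\tilde\psi$ is
$$T_{ii}(\psi_i\tilde\psi_i-E_J\psi_i\tilde\psi_i)+\psi_i\sum_{\ell<i}T_{i\ell}\tilde\psi_\ell+\tilde\psi_i\sum_{\ell<i}T_{i\ell}\psi_\ell .$$
Its $L^p$ norm is at most $C_p\sqrt{T_{ii}}$, because $\sum_\ell T_{i\ell}^2=T_{ii}$. The same holds for $\tilde\psi'T\tilde\psi$. Treating the terms with $\varrho$ and $\tilde\varrho$ by the Cauchy–Schwarz inequality, we obtain
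$$\|z'\tilde z-E_Jz'\tilde z\|_p+\big\||\tilde z|^2-E_J|\tilde z|^2\big\|_p\le C_p\sqrt r.\tag{7.3}$$

*Step 3: The covariance estimator.* We have $S^J=\sum_i(n/m_i)TD_i'\hat\Omega_i^JD_iT$, where $\hat\Omega_i^J$ is the sample covariance matrix of the recomputed vectors $f_{ik}^J$, $k\ne J_i$. For $\ell\ne i$, the $\ell$th coordinate of $f_{ik}^J-f_{ik}$ is a centered function of $J_\ell$ bounded by $1/(m_\ell\sqrt d)$. All $f_{ik}$ and $f_{ik}^J$ lie in the unit ball. Therefore $\|\hat\Omega_i^J-\hat\Omega_i\|\le C/n$, and (2.2) gives $\|S^J-S\|\le C/n$. This completes (b).

Changing $J_j$ changes the $j$th summand of $\operatorname{tr}S^J$ by $O(\tau_j^2/n)$. For $i\ne j$, it moves the vectors $TD_i'f_{ik}^J$, which have norm at most $\tau_i$, by $O(1/(nd))$. So it changes the $i$th summand by $O(\tau_i/(nd))$. By (2.2), the total change is $O((\tau_j^2+\sqrt{r/d})/n)$, and hence
$$\|\operatorname{tr}S^J-E_J\operatorname{tr}S^J\|_p\le C_p\sqrt r/n.\tag{7.4}$$

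Next put $b_i=\operatorname{tr}(TD_i'\hat\Omega_iD_iT)$. Leave-one-out sample covariance matrices average to the full one. Also, $f_{ik}^J-f_{ik}$ is centered and independent of $J_i$, and $E_J|TD_i'(f_{ik}^J-f_{ik})|^2\le C\tau_i^2/(n^2d)$. It follows that
$$E_J\operatorname{tr}S^J-\operatorname{tr}S=\sum_i\frac{n\,b_i}{n_im_i}+O(n^{-2})=\frac{E_J|\tilde z|^2}{n}+O(n^{-2}),\tag{7.5}$$
where the last equality uses (7.2).

The identities in (c) hold with
$$R_1=\frac{|\tilde z|^2/n-\operatorname{tr}S^J+\operatorname{tr}S}{\sqrt r},\qquad R_2=\frac{z'\tilde z+\operatorname{tr}S}{\sqrt r}.$$
Neither remainder is affected by a common shift. Their bounds follow from (a) and (7.3)–(7.5). $\square$

### Proof of Theorem 3.2

Put $\Lambda=1+K_\delta(t)/\delta$ and
$$Y=1+\sqrt n\,\big(|q^J-q|/\omega+|x^J-x|\big).$$
By Lemma 3.1, $\|Y\|_p\le C_p$. The segment from $(q,x)$ to $(q^J,x^J)$ has length at most $\omega Y/\sqrt n$.

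Let $\omega_*$ and $t_*$ be the values at a point of this segment, with $S$ fixed. Then $\omega^2\le\omega_*^2+2\omega Y$, so $\omega\le3Y\omega_*$. Since $\delta\ge n^{-1/2}$, we also have
$$K_\delta(t_*)\le2K_\delta(t)\{1+(t_*-t)^2/\delta^2\}\le4\omega^2Y^2K_\delta(t).$$

Let $f\in\mathcal C_j(M,\delta)$ and $f^J=f(q^J,x^J,S^J)$. We first replace $S^J$ by $S$, and then apply Taylor's formula and Lemma 3.1(c). This gives
$$f^J=f+n^{-1/2}\dot f\tilde z+\varrho_f,\qquad \dot f=r^{-1/2}\nabla f=2(\partial_qf)x'+r^{-1/2}\partial_xf,$$
with $\|\dot f\|\le CM\omega^{-j}$ and $\|\varrho_f\|_2\le CM\Lambda\omega^{-j}/n$.

For $f=a$, Lemma 3.1 and the inequalities $|q|\le\omega^2$, $|x|\le\omega$ yield
$$\begin{aligned}
qE_Ja^J&=qa+O(M\Lambda/n),\\
\sqrt n\,E_J[x'z\,a^J]&=-\dot aSx+O(M\Lambda/\sqrt n),\\
E_J[(x'\tilde z/\sqrt n+R_2)a^J]&=aE_JR_2+O(\omega\|a^J-a\|_2)=O(M\Lambda/\sqrt n).
\end{aligned}$$
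The left sides sum to $U[\sqrt r\,a\,x]$, and $qa-\dot aSx=L_0a$.

For $f=b$,
$$U[b]=x'b+x'E_J\varrho_b+r^{-1/2}\operatorname{tr}\{\dot b(-S+S_0)\}+\sqrt{n/r}\,E_Jz'\varrho_b .$$
Since $\|z\|_2\le C\sqrt r$ and $\operatorname{tr}S_0\le C/n$, this equals $Lb+O(M\Lambda/\sqrt n)$. $\square$

### Proof of Lemma 3.3

For $\rho\in[0,1]$, let $\bar\rho=\sqrt{1-\rho^2}$ and $W=\rho x+\bar\rho Z$, and define
$$P_\rho f(q,x,S)=E\,f\big(\rho^2q+2\rho\bar\rho\sqrt r\,x'Z+\bar\rho^2q(Z,S),\,W,\,S\big).$$
If $q=q(x,S)$, the first argument is $q(W,S)$.

*Step 1: Bounds for $P_\rho$.* Let $f$ be scalar or vector-valued and supported in $\{|q|\le R,|x|\le2R\}$. Assume that its derivatives of orders $0$ to $2$ are bounded by $M$ and that it is $M$-Lipschitz in $S$. We claim that, for $k\le2$,
$$\|\partial^kP_\rho f\|\le\frac{CM\rho^k}{(1+\rho\omega)^5},\qquad |P_\rho f(q,x,S)-P_\rho f(q,x,\tilde S)|\le\frac{CM\|S-\tilde S\|}{(1+\rho\omega)^5}.\tag{7.6}$$

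The variables $|Z|$, $q(Z,S)$ and $\sqrt r\,u'Z$ with $|u|=1$ have moments of every order bounded uniformly in $r$ and $S$. If the random argument lies in the support of $f$, then, with $u$ the direction of $x$,
$$\rho|x|\le2R+|Z|,\qquad\rho^2|q|\le R+2(2R+|Z|)\,|\sqrt r\,u'Z|+|q(Z,S)|.$$
By Markov's inequality, this event has probability at most $C(1+\rho\omega)^{-10}$. The random argument is affine in $(q,x)$. Its derivative in a unit direction $(u_0,u_1)$ has norm at most $2\rho(1+|\sqrt r\,u_1'Z|)$. The first bound in (7.6) follows by the Cauchy–Schwarz inequality.

A change in the third argument of $f$ is covered by the same probability bound. To change $S$ in its other occurrences, put $\Gamma=\tilde S-S$ and interpolate along $S_s=S+s\Gamma$ with $Z_s\sim N(0,S_s/r)$. We use the Gaussian interpolation formula
$$\frac{d}{ds}E\phi(s,Z_s)=E\Big[\partial_s\phi+\frac1{2r}\operatorname{tr}(\Gamma\nabla_Z^2\phi)\Big].$$
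In our case $\partial_s\phi=-\bar\rho^2f_q\operatorname{tr}\Gamma/\sqrt r$, where subscripts denote partial derivatives. This cancels the term containing $f_q$ in the Hessian. What remains is
$$\bar\rho^2E\Big[2W'\Gamma W\,f_{qq}+2r^{-1/2}f_{qx}\Gamma W+\frac1{2r}\operatorname{tr}(\Gamma f_{xx})\Big].$$
The integrand vanishes off the support of $f$. On the support it is at most $CM\|\Gamma\|$, as is seen by evaluating the trace in an eigenbasis of $\Gamma$. This proves (7.6).

The same calculation with $\rho=0$ and $f=\Psi$ shows that $\bar\Psi$ is $CM$-Lipschitz. Indeed, all terms vanish unless $|q(Z_s,S_s)|\le R$, and then $|Z_s|\le R$.

*Step 2: The solution.* Let $\Phi(x)=\Psi(q(x,S),x,S)$. Gaussian integration by parts gives $\frac d{d\rho}E\Phi(W)=L[E\nabla\Phi(W)]$. Hence $g_\Psi=\int_0^1E\nabla\Phi(W)\,d\rho$ satisfies $Lg_\Psi=\Psi-\bar\Psi$.

Now $\nabla\Phi(W)=2\sqrt r(\rho x+\bar\rho Z)\Psi_q+\Psi_x$. Integrating the term with $Z$ by parts, we find $g_\Psi=\sqrt r\,a\,x+b$ with
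$$a=2\int_0^1\rho\,P_\rho[\zeta\Psi_q]\,d\rho,\qquad b=\int_0^1P_\rho\Big[\zeta\big\{\Psi_x+2\bar\rho^2S(2x\Psi_{qq}+r^{-1/2}\Psi_{qx})\big\}\Big]d\rho .$$
The cutoff $\zeta$ of Section 4 has no effect when $q=q(x,S)$. Finally, $\int_0^1\rho^k(1+\rho\omega)^{-5}d\rho\le C\omega^{-k-1}$ for $k\le3$, so (7.6) gives the asserted size. $\square$

### Proof of Lemma 3.4

Let $\lambda$ be the vector of ordered eigenvalues of $S/\sqrt r$, so that $|\lambda|=\sigma$. With independent standard normal $\xi_j$, the pair $(q(Z,S),Z'SZ)$ is distributed as
$$Q_\lambda=\sum_j\lambda_j(\xi_j^2-1),\qquad v_\lambda=\sum_j\lambda_j^2\xi_j^2.$$
Write $c(\lambda)=c(S)$. Parts (a) and (b) are trivial for $\lambda=0$.

By Carbery and Wright (2001), every non-zero polynomial $Y$ of degree at most two in the $\xi_j$ satisfies $P(|Y|\le s\|Y\|_2)\le C\sqrt s$, with an absolute constant. For small $\nu$ this gives (a). It also gives $P(Q_\lambda\le c(\lambda)-2\nu\sigma)\ge(1-\alpha)/2$.

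(b) For an independent copy $\tilde Q$ of $Q_\lambda$ and $s>0$,
$$E\,e^{s(Q_\lambda-\tilde Q)-2s^2v_\lambda}=\prod_j\{(1-2s\lambda_j+4s^2\lambda_j^2)(1+2s\lambda_j)\}^{-1/2}=\prod_j(1+8s^3\lambda_j^3)^{-1/2}\le1 .$$
The probability in (b), multiplied by $(1-\alpha)/2$, is therefore at most
$$P(Q_\lambda-\tilde Q\ge\nu\sigma,\ v_\lambda\le u)\le e^{-s\nu\sigma+2s^2u}.$$
Take $s=\nu\sigma/(4u)$.

(c) Weyl's inequality gives $|\lambda-\tilde\lambda|\le\|S-\tilde S\|$. The function $c(\lambda)$ is continuous and positively homogeneous. It therefore suffices to prove $|c(\tilde\lambda)-c(\lambda)|\le C|\tilde\lambda-\lambda|$ for $|\lambda|=1$ and all $\tilde\lambda$ sufficiently close to $\lambda$.

Let $Q$ and $v$ correspond to a point $\lambda^*$ of the segment from $\lambda$ to $\tilde\lambda$, and put $\dot Q=Q_{\tilde\lambda}-Q_\lambda$. Let $H:\mathbb R\to[0,1]$ be a smooth step function vanishing below $c(\lambda)-\nu/2$. By (b) and continuity, $E[H(Q)v^{-2}]\le C$.

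The operator $\mathcal D=\sum\lambda_j^*\xi_j\,\partial/\partial\xi_j$ satisfies $E\mathcal D\psi=EQ\psi$, $\mathcal DQ=2v$ and $0\le\mathcal Dv\le4v$. Apply the first identity to $\psi=H(Q)\dot Q/(2v+s)$ and let $s\downarrow0$. This gives
$$|E\,H'(Q)\dot Q|\le E\Big[H(Q)\,\frac{|Q\dot Q|+|\mathcal D\dot Q|+4|\dot Q|}{2v}\Big]\le C|\tilde\lambda-\lambda|,$$
because the numerator has $L^2$ norm $O(|\tilde\lambda-\lambda|)$. We integrate along the segment and let $H$ tend to the indicator of $(c(\tilde\lambda),\infty)$. The result is
$$\big|P(Q_\lambda>c(\tilde\lambda))-P(Q_\lambda>c(\lambda))\big|\le C|\tilde\lambda-\lambda|.\tag{7.7}$$

It remains to bound the density of $Q_\lambda$ from below near $c(\lambda)$. As a shifted sum of independent gamma variables, $Q_\lambda$ is self-decomposable, and every self-decomposable law is unimodal (Yamazato, 1978). Let $y$ be a point at which both tails have mass at least $\alpha_0/2$. On one of these tails the density is bounded by its value at $y$. By Chebyshev's inequality, that tail has mass at least $\alpha_0/4$ within $[-A,A]$, where $A=\sqrt{8/\alpha_0}$. So the density at $y$ is at least $\alpha_0/(8A)$. Together with (7.7), this proves (c). $\square$

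### Proof of Lemma 3.5

(a) By (2.1), changing $X_{ik}$ changes $u'\hat{\boldsymbol p}$ by at most $|D_iu|/n_i$. The first bound follows from (7.1) and (2.2), for both the full and the reduced data.

Put $x_0=x-\mu$ and $q_0=q(x_0,S)$. By Lemma 3.1(c),
$$\sqrt r\,(y^J-\mu)'(x^J-\mu)=q_0+Y_1,\qquad q(x^J-\mu,S^J)=q_0+Y_2,$$
where $|E_JY_1|+|E_JY_2|\le C$ and $E_J(Y_1^2/n+nY_2^2)\le C(1+|x_0|^2)$. The product of the two left sides has expectation zero, by the independence used in (3.1). Hence $Eq_0^2\le CE|q_0|+C$. This implies $Eq_0^2\le C$, and then $E(q_0+Y_2)^2\le C$.

(b) Replacing $\hat F_\ell$ by $F_\ell$ changes each $f_{ik}$ by at most $n^{-1/2}$ in $L^2$. The resulting vectors are i.i.d. in the unit ball, so their sample covariance matrix has mean squared Hilbert–Schmidt error $O(1/n)$. This gives the first bound. The matrix obtained by stacking the $D_iT$ has operator norm at most $\sqrt2$. Therefore
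$$\|S-S_F\|_{HS}^2\le2\sum_i\tau_i^2\|\hat\Omega_i-\Omega_i\|^2,$$
and (2.2) gives the second bound. $\square$

### Proof of Theorem 4.1

*Step 1: The Gaussian equation.* Put $H=s_\delta'(t)$ and
$$h=\chi\,\mathbb I\{t>0\}+(1-\chi)\Theta(t/\eta),\qquad h_\delta=\chi H+(1-\chi)\Theta(t/\eta).$$
Then $h=\mathbb I\{t>0\}$ outside $\mathcal B$. Direct calculation gives
$$0\le s_\delta-t_+\le\frac\delta2,\qquad 0\le s_\delta''\le\frac{K_\delta}{2\delta},\qquad H(1-H)=\frac{K_\delta}4,\qquad|h_\delta-h|\le\frac{K_\delta}2.\tag{7.8}$$

For $t>0$ we have $L_0(at^j)=t^jL_0a-2jv\,a\,t^{j-1}$. The definition of the $a_j$ therefore makes the following sum telescope:
$$L_0\Big(\sum_{j=1}^5a_jt_+^j\Big)=\chi\,\mathbb I\{t>0\}+t_+^5L_0a_5=h-\Psi\qquad(t\ne0).$$
The corresponding vector field is Lipschitz in $x$ with compact support. If $S\ne0$, then $t\ne0$ almost surely at $x=Z$, and Gaussian integration by parts shows that $\bar\Psi(S)$ is the expectation of $h$ at $x=Z$. If $S=0$, the same is true because all $a_j$ vanish, and in this case $\beta(S)=1$. Thus
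$$|\bar\Psi(S)-\alpha|\le\beta(S)\le1.\tag{7.9}$$

*Step 2: The constants.* Each $a_j$ and $L_0a_j$ is a fixed polynomial in $q$, $r^{-1/2}$, $1/v$, $1/\eta$, the forms $x'S^kx$, and derivatives of $\chi_0$ evaluated at $t$ and $v/\eta$. It vanishes unless $|t|\le2$ and $v\ge\eta$. By Lemma 3.4(c), $t$ is Lipschitz in $S$. Hence $\Psi$ satisfies the assumptions of Lemma 3.3 with a bound $C\eta^{-k}$, where $k$ is absolute. So does
$$\Psi_2=\chi_0(t/\eta)\,\chi_0(v/(2\eta)).$$
The telescoping in Step 1 now gives
$$Lg=h_\delta-\bar\Psi+(s_\delta-t_+)L_0a_1 .$$

For later use, let $g_1=\sqrt r\,\tilde a\,x$ with $\tilde a=\zeta a_1\delta\arctan(t/\delta)$. The derivative of $\delta\arctan(t/\delta)$ is $K_\delta$, and $|K_\delta'|\le K_\delta/\delta$. In particular,
$$Lg_1=\chi K_\delta+\delta\arctan(t/\delta)L_0a_1 .$$

For all $\delta,\varepsilon\in(0,1]$, the function $\gamma$ takes values in $[\alpha_0/3,1]$. Its Lipschitz constant is at most that of $\bar\Psi$ divided by $\alpha_0$. By (7.8) and Lemma 3.3, the fields $\gamma g$ and $g_1$ thus have size $(C\eta^{-k},\delta)$, with a possibly larger $k$ and with constants independent of $\delta$ and $\varepsilon$. Also $L(\gamma g)=\gamma Lg$.

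By Theorem 3.2, we can therefore fix $M=C\eta^{-k}\ge\eta^{-2}$ such that, for all $\delta\in[n^{-1/2},1]$ and $\varepsilon\in(0,1]$,
$$|U[\gamma g]/\gamma-(h_\delta-\bar\Psi)|\le M\Big(\delta+\frac{K_\delta}{\delta\sqrt n}\Big),\tag{7.10}$$
$$|U[g_1]-\chi K_\delta|\le M\Big(\delta+\frac{K_\delta}{\delta\sqrt n}\Big),\qquad|\tilde a|\le M\delta\,\mathbb I\{|q|\le R\},\tag{7.11}$$
$$|U[g_{\Psi_2}]-(\Psi_2-\bar\Psi_2)|\le M/\sqrt n.\tag{7.12}$$
Now take $\delta=4M/\sqrt n$ and $\varepsilon=2M\delta$. If $\varepsilon>1$, the theorem is trivial. Otherwise $n^{-1/2}\le\delta\le1$, and the common bound in (7.10) and (7.11) equals $\varepsilon/2+K_\delta/4$.

*Step 3: Range and size.* By (7.10),
$$\varphi_N^*=\alpha+\gamma(h_\delta+\Delta-\bar\Psi),\qquad|\Delta|\le\varepsilon/2+K_\delta/4.$$
If $|t|\le\eta/2$, then $h_\delta$ is a convex combination of $H$ and $\frac12$, so $\min(h_\delta,1-h_\delta)\ge K_\delta/4$ by (7.8). If $|t|>\eta/2$, then $K_\delta/4\le\delta^2/\eta^2\le\varepsilon/2$. In both cases $h_\delta+\Delta\in[-\varepsilon,1+\varepsilon]$.

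Put $u=\varepsilon+|\bar\Psi-\alpha|$, so that $\gamma=\alpha_0/(\alpha_0+u)$. Then
$$0\le\alpha-\gamma(\alpha+u)\le\varphi_N^*\le\alpha+\gamma(1-\alpha+u)\le1 .$$
Thus $\varphi_N^*$ is a test, and (a) follows from (3.1).

*Step 4: Comparison.* We have
$$\varphi_N^*-h_\delta=\alpha-\bar\Psi+\gamma\Delta-(1-\gamma)(h_\delta-\bar\Psi),\qquad 1-\gamma\le u/\alpha_0.$$
Part (b) follows from (7.8), (7.9) and $|h-\hat\varphi_N|\le\mathbb I_{\mathcal B}$. $\square$

### Proof of Theorem 4.2

Constants may now depend on $\kappa$. For the statements about $\varphi_N^*$ we may assume $\varepsilon\le1$.

*A bound for all distributions.* We first show that
$$E|\varphi_N^*-\hat\varphi_N|\le C\{\varepsilon+E\beta(S)+P(\mathcal B)\}.\tag{7.13}$$
Note that $\theta=\sqrt r|\mu|^2$. Suppose $\theta>0$, and put $\Xi=\sqrt r\,\mu'(x^J-\mu)$ and $q_0^J=q(x^J-\mu,S^J)$. Then
$$q^J=\theta+2\Xi+q_0^J,\qquad\sqrt r\,\mu'x^J=\theta+\Xi .$$
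Since $|\Xi|\le\theta/4+\Xi^2/\theta$, the inequality $|q^J|\le R$ implies
$$|\theta+\Xi|\le C(1+\Xi^2/\theta+|q_0^J|).$$
The right side has bounded expectation by Lemma 3.5(a). Hence (3.1) and (7.11) give $|EU[g_1]|\le C\varepsilon$. This is also true for $\theta=0$.

By (7.11), it follows that $E\chi K_\delta\le C\varepsilon+EK_\delta/4$. Moreover, $(1-\chi)K_\delta\le\mathbb I_{\mathcal B}+\delta^2/\eta^2$. Therefore $EK_\delta\le C\{\varepsilon+P(\mathcal B)\}$, and Theorem 4.1(b) yields (7.13).

Under the assumption on $S_F$ in either (a) or (b), Lemma 3.5(b) shows that the event $\mathcal A=\{\operatorname{tr}S\ge\kappa r/2\}$ has probability at least $1-C/n$.

(a) On $\mathcal A$, let $u$ satisfy $|q(u,S)-c(S)|\le2\eta$ and $u'Su\le4\eta$. Lemma 3.4(a) gives $|u|^2\ge\nu\kappa/2-2\eta$. For sufficiently small $\eta_0$ this implies
$$u'(S_F-S)u\ge\nu\kappa^2/4.\tag{7.14}$$
Take $u=Z$ and use Markov's inequality. On $\mathcal A$ this gives $\beta(S)\le C\|S-S_F\|_{HS}/\sqrt r$. Thus $E\beta(S)\le C/\sqrt n$.

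Next take $u=x$ in (7.14). With (2.2) and Lemma 3.5,
$$\begin{aligned}
P(\mathcal B\cap\mathcal A)&\le C\sum_iE\Big[\mathbb I_{\mathcal B}\,\|\hat\Omega_i-\Omega_i\|\big(|D_i\mu|^2+|D_i(x-\mu)|^2\big)\Big]\\
&\le\frac C{\sqrt n}\Big(|\mu|^2P(\mathcal B)^{1/2}+\sum_i\frac{\tau_i^2}r\Big).
\end{aligned}$$
On $\mathcal B$ we have $|x|\le R$, so $|\mu|^4P(\mathcal B)\le E(R+|x-\mu|)^4\le C$. Hence $P(\mathcal B)\le C/\sqrt n$, and (7.13) proves (a).

(b) On $\mathcal A$ we have $\|S\|_{HS}/\sqrt r\ge\kappa/2$. As soon as $2\eta\le\nu\kappa/2$, Lemma 3.4(b) gives
$$\beta(S)\le C\exp\{-\nu^2\kappa^2/(128\eta)\}.$$
For $\eta=(\log n)^{-2}$ it follows that $E\beta(S)\le C/n$, whether or not $H_0^p$ holds. We also have $\mathbb I_{\mathcal B}\le\Psi_2$ and $\bar\Psi_2\le\beta$. Under $H_0^p$, (3.1) and (7.12) therefore give $P(\mathcal B)\le E\beta(S)+\varepsilon$. Now apply (7.13).

(c) We may assume $\theta\ge2$. Since
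$$t=\theta+2\sqrt r\,\mu'(x-\mu)+q(x-\mu,S)-c(S),$$
Lemma 3.5(a) gives $E(t-\theta)^2\le C\theta$. Hence $P(t\le1)\le C/\theta$. On $\{t>1\}$ we have $\hat\varphi_N=1$, $\mathbb I_{\mathcal B}=0$ and $K_\delta\le\varepsilon$. Theorem 4.1(b) and the bounds on $E\beta(S)$ above complete the proof. $\square$

### Proof of Theorem 4.4

Let $A_1,A_2$ be the numbers of successes in the two samples, and put $s=A_1+A_2$. Every common Bernoulli distribution satisfies $H_0^p$, and $s$ is sufficient and complete for this family. Thus $E(\varphi\mid s)=\alpha$. With $\pi_s=E(\hat\varphi_N\mid s)$, we get
$$E|\varphi-\hat\varphi_N|\ge E|\pi_s-\alpha|.$$

For binary data, $\hat F_i(1)-\hat F_i(0)=\frac12$. A direct calculation then shows that $\hat\varphi_N=1$ if and only if
$$(A_1-A_2)^2>\frac{z_{1-\alpha/2}^2\,s(2n-s)}{2n-2+z_{1-\alpha/2}^2},$$
where $z_{1-\alpha/2}$ is the standard normal quantile.

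Let $W_s$ have the conditional law of $A_1-A_2$ given $s$. For $|s-n|\le\sqrt n+1$ we have $\pi_s=2P(W_s\ge k_s)$, where $k_s=O(\sqrt n)$ is a positive integer with the parity of $s$. Couple $W_{s+1}=W_s\pm1$ by turning a uniformly chosen failure into a success. For large $n$, each sign has conditional probability at least $\frac14$ when $W_s\in\{k_s-2,k_s\}$.

Since $k_{s+1}-k_s$ is odd, there are two cases.

- If $k_{s+1}\ge k_s+1$, then $\{W_{s+1}\ge k_{s+1}\}\subset\{W_s\ge k_s\}$. The difference contains $\{W_s=k_s,\ W_{s+1}=k_s-1\}$.
- If $k_{s+1}\le k_s-1$, the reverse inclusion holds. The difference contains $\{W_s=k_s-2,\ W_{s+1}=k_s-1\}$.

By Stirling's formula, both hypergeometric point probabilities are at least $n^{-1/2}/C$. Hence
$$|\pi_s-\alpha|+|\pi_{s+1}-\alpha|\ge n^{-1/2}/C\qquad\text{for }|s-n|\le\sqrt n.$$
Under Bernoulli$(\frac12)$ sampling, each of these totals has probability at least $n^{-1/2}/C$. Summing over $s$ proves the theorem. $\square$

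### Derivation of (5.1)

Let $u$ be a unit vector in the range of $T$, and put $G_u=d^{-1}\sum_\ell u_\ell F_\ell$. Then
$$u'S_Fu=\sum_i\frac n{n_i}\operatorname{Var}\{(u_iG-G_u)(X_{i1})\}\ge\frac{\pi n}{\max_i n_i}\sum_i\operatorname{Var}\{(u_iG-G_u)(X_0)\}.$$
Since $\sum u_i=0$, the cross terms cancel, and the last sum is at least $\operatorname{Var}G(X_0)$. The function $G-\pi F_0$ is nondecreasing, and nondecreasing functions of $X_0$ have nonnegative covariance. Hence $\operatorname{Var}G(X_0)\ge\pi^2\sigma_0^2$. $\square$
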